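# Gradient complexity of simulating the zigzag process for strongly log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradient evaluations are needed to generate a trajectory of the zigzag process for a strongly log-concave target on $\mathbb R^d$. The process bounces about $d$ times per unit time, and Poisson thinning calls the oracle at every bounce. We show that most bounces need no call. For a fixed condition number $\kappa\ge16$, exact simulation over unit time has complexity $\Theta(d^{2/3}\log^{1/3}d)$ from a warm start and $\Theta(d^{3/4})$ from a worst-case state. If a total variation error $\varepsilon\le1/4$ on path space is allowed, the warm-start complexity drops to $d^{1/3}$, up to factors polylogarithmic in $d/\varepsilon$. The lower bounds hold for all adaptive randomized algorithms.

## 1 Introduction and Main Results

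Piecewise deterministic Markov processes are attractive for Monte Carlo sampling because their trajectories can be generated without discretization error. In the zigzag process [4], a particle moves along straight lines, and at random times one component of its velocity changes sign. These bounces are normally generated by Poisson thinning [13], which evaluates one partial derivative of the potential at each proposed bounce.

Lu and Wang [1] gave the first non-asymptotic bound on the cost of this procedure. It is about $d^{3/2}$ partial derivatives per unit time, which they count as $d^{1/2}$ gradients. Lu and Luo [3] lowered the count to $d^{5/4}$ partial derivatives. However, these derivatives are requested one after another at different points, so they cannot be bundled into gradients. When a gradient costs about as much as a partial derivative, as is common with automatic differentiation, the cost is the number of oracle calls. Since there are order $d$ bounces per unit time, no improvement of the thinning envelope can bring these algorithms below $d$ calls.

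This leads to the following question: *how many gradient evaluations does a zigzag trajectory actually require?* We determine the dependence on $d$. It is polynomially smaller than the number of bounces, and the exponent for exact simulation is twice the exponent for high-accuracy simulation.

### 1.1 Algorithm and Assumptions

The target is $\mathrm d\mu\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$, with $d\ge3$. The letters $c,C$ denote positive universal constants.

**Assumption 1.** The potential $U$ is $C^2$ and satisfies $m\,\mathrm{Id}\le\nabla^2U\le L\,\mathrm{Id}$ with $m>0$. We write $\kappa=L/m$.

We consider the zigzag process $(X_t,V_t)$ in the form used in [1]. The position satisfies $\dot X_t=V_t$. The component $V^i_t$ flips its sign at rate $(V_t^i\partial_iU(X_t))_+$. At rate $\sqrt L$, the velocity is refreshed from $\nu=\mathcal N(0,\mathrm{Id})$. The measure $\bar\mu=\mu\otimes\nu$ is preserved both by a refreshment and by the dynamics between refreshments. Hence the KL and $\chi^2$ divergences from $\bar\mu$ do not increase in time, even conditionally on the refreshment times.

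A *simulator* is a randomized algorithm that receives $d,m,L,T$ and $(X_0,V_0)$, queries $\nabla U$ at finitely many adaptively chosen points, and returns a path on $[0,T]$ as a finite list of events. It uses real arithmetic. It is *exact* if its output has the law of the zigzag process for every initial state and every $U$ satisfying Assumption 1.

For the algorithms we rescale space and time by $\sqrt L$, so that $L=1$. For $0<r\le1$, let
$$
\Sigma_r(x,v)=\sum_{i=1}^d\frac{|v_i|}{|\partial_iU(x)|+r}.
$$
Our algorithm proposes all the bounces of a short time window at once and accepts or rejects them together.

**Algorithm 1** (exact simulation, with parameter $r$). Draw the refreshment times. Repeat the following steps until time $T$. Here $(x,v)$ is the current state, and time is measured from the start of the current window.

1. Query $g=\nabla U(x)$. Set $\tau=\min\{r/|v|,\ 1/(r^2\Sigma_r(x,v))\}$, and truncate the window $[0,\tau]$ at the next refreshment or at the terminal time if necessary. Put
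$$
A=\{i:|g_i|>2r,\ v_ig_i>0\},\quad B=\{i:|g_i|\le2r\},\quad a_i=v_ig_i,\quad b_i=a_ie^{r^2/g_i^2}\ \ (i\in A).
$$
2. Propose a path on $[0,\tau]$. Each $i\in A$ flips only at an independent time $T_i\sim\mathrm{Exp}(b_i)$. Each $i\in B$ flips at its true rate, by thinning a clock of rate $3r|v_i|$. The other coordinates do not flip.
3. Let $F=\{i\in A:T_i\le\tau\}$, with ordered flip times $t_1<t_2<\cdots$, and let $t_0=0$. Compute
$$
Y=\sum_{i\in F}\frac{r^2}{g_i^2},\qquad \beta_k=2\sqrt Y\,\frac{t_k-t_{k-1}}{\tau}.
$$
With $\ell_i(t)=v_i\partial_iU(X_t)$, define, without evaluating them,
$$
D_k=\sum_{i\in F:\,T_i\ge t_k}\log\frac{\ell_i(t_k)}{\ell_i(t_{k-1})},\qquad f(t)=\sum_{i\in A:\,T_i>t}(\ell_i(t)-b_i).
$$
4. Perform three independent tests.
   - (a) Pass with probability $\exp(\sum_k\beta_k-1-Y)$.
   - (b) Draw independent $E_k\sim\mathrm{Exp}(1)$ and require $E_k\ge\beta_k-D_k$ for all $k$. Evaluate $D_k$, using two queries, only when $E_k<2\beta_k$.
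   - (c) At each point $t$ of a Poisson process of rate $6/\tau$ on $[0,\tau]$, evaluate $f(t)$ and fail with probability $(\tau f(t)+3)/6$.
5. If a test fails, return to Step 2. Otherwise keep the path, and refresh the velocity if a refreshment is due.

The rates $b_i$ need not dominate the true rates. They exceed the frozen rates $a_i$ by a term of second order in $r$, whereas a thinning envelope needs a term of first order.

### 1.2 Main Results

**Theorem 1.** *Under Assumption 1, Algorithm 1 is exact. Let $\sqrt LT\ge1$. For a suitable $r$, its expected number of gradient evaluations is at most*

*(i) $C\sqrt LT\,d^{3/4}$, for any initial law with $\mathbb E|V_0|\le2\sqrt d$;*

*(ii) $C\sqrt LT\,d^{2/3}(\kappa\log d)^{1/3}$, if $(X_0,V_0)\sim\mu_0\otimes\nu$ and $\mathrm{KL}(\mu_0\Vert\mu)\le d^{5/6}$.*

Both bounds are optimal in $d$, including the logarithm.

**Theorem 2.** *Let $m=\frac14$, $L=4$, $T=1$, and let $d$ be large. Every exact simulator makes in expectation at least*

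*(i) $c\,d^{3/4}$ queries, for a certain Gaussian target and a certain initial state with $|V_0|\le\sqrt d$;*

*(ii) $c\,d^{2/3}\log^{1/3}d$ queries, for $U(x)=|x|^2/2$ and $(X_0,V_0)\sim\bar\mu$.*

*This remains true if a query reveals the value and all existing derivatives of $U$ at the query point.*

Allowing a small error halves the warm-start exponent.

**Theorem 3.** *Under Assumption 1, let $\sqrt LT\ge1$, $\varepsilon\in(0,1)$ and $(X_0,V_0)\sim\mu_0\otimes\nu$, where $1+\chi^2(\mu_0\Vert\mu)\le M$ for a known $M$. There is a simulator whose output is within total variation distance $\varepsilon$ of the law of $(X_t,V_t)_{t\le T}$, and whose expected number of gradient evaluations is at most*
$$
C\sqrt LT\,(\kappa d)^{1/3}\log^{3/2}\frac{\kappa dM\sqrt LT}{\varepsilon}.
$$

**Theorem 4.** *Let $m=\frac14$, $L=4$, $T=1$, and let $d$ be large. Consider a simulator with access to $(U,\nabla U)$, started from $\bar\mu$, whose output is within total variation distance $\frac14$ of the zigzag path law for every $U$ satisfying Assumption 1. For some such $U$, it makes at least $c\,d^{1/3}/\log^4d$ queries in expectation.*

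All potentials used in Theorems 2 and 4 attain their minimum $0$ at the origin. Thus the lower bounds also hold when the minimizer is known, as it is in [1].

To obtain a sampling guarantee we use [2, Theorem 1], as stated in [1]:
$$
\chi^2(\mathrm{Law}(X_T)\Vert\mu)\le C\exp\big(-mT/(C\sqrt L)\big)\chi^2(\mu_0\Vert\mu).
$$
Taking $\sqrt LT=C\kappa\log(1/\varepsilon)$ in Theorems 1 and 3 gives the following.

**Corollary 1.1.** *If $\chi^2(\mu_0\Vert\mu)\le1$ and $\varepsilon\le\frac12$, the zigzag sampler reaches $\chi^2$ error $\varepsilon$ with $O(\kappa^{4/3}d^{2/3}\log^{1/3}d\,\log\frac1\varepsilon)$ expected gradient evaluations. It reaches total variation error $\varepsilon$ with $O(\kappa^{4/3}d^{1/3}\log^{5/2}\frac{\kappa d}{\varepsilon})$ expected gradient evaluations.*

Let us explain the exponents informally. Suppose that each partial derivative is known to accuracy $r$ throughout a window. A bounce with $|\partial_iU|\lesssim r$ must be checked individually, since its true rate could be zero. The other bounces can be checked together.

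An exact simulator must allow a partial derivative to change at speed $|v|\approx\sqrt d$. An approximate simulator may rely on the typical speed, which is of order one. Near equilibrium about $dr$ partial derivatives are smaller than $r$, while from a bad state a constant fraction of them can stay that small. Up to logarithms, this gives the following counts per unit time.

| Setting | Windows | Bounces checked individually | Best $r$ | Cost |
|---|---|---|---|---|
| Exact, worst-case start | $\sqrt d/r$ | $dr$ | $d^{-1/4}$ | $d^{3/4}$ |
| Exact, warm start | $\sqrt d/r$ | $dr^2$ | $d^{-1/6}$ | $d^{2/3}$ |
| Approximate, warm start | $1/r$ | $dr^2$ | $d^{-1/3}$ | $d^{1/3}$ |

### 1.3 Previous Works

The closest work is the windowed thinning of Lu and Luo [3], from which we take the idea of anchoring each window at one gradient evaluation. Their $O(\sqrt LT\,d^{5/4})$ oracle calls are the best earlier bound for exact zigzag simulation that we know. Most of their calls are partial derivatives, so their method remains cheaper when a gradient really costs $d$ partial derivatives.

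Chevallier [5] proves that a class of piecewise deterministic samplers needs $\Omega(\sqrt d)$ events per independent sample, and takes the number of events as the cost. He also remarks that a Metropolized approximation of zigzag can reuse one gradient across several events, at a cost near $\sqrt d$. Splitting schemes [6] likewise make many flips per gradient. Neither approach preserves the zigzag path law. We know of no earlier oracle lower bound that applies to arbitrary zigzag simulators.

Rejection sampling on path space, with a Poisson test as in Step 4(c), is due to Beskos, Papaspiliopoulos and Roberts [7]. Evaluating the factors of an acceptance probability only when needed, as in Step 4(b), is familiar from factorized Metropolis algorithms [11]. Theorem 3 uses the first-order rejection sampling of Chen, Chewi, Daskalakis and Rakhlin [8]. Chen, Chewi, Rakhlin and Zhang [9] applied that method to underdamped Langevin paths and also obtained the exponent $1/3$. For zigzag, the likelihood contains a product over all bounces, whose factors can vanish. We handle this product by telescoping it in time. The proof of Theorem 2 is in the spirit of block sensitivity [12].

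Our lower bounds concern trajectories. If only a sample from $\mu$ is wanted, other algorithms improve on the total variation bound of Corollary 1.1. They use $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients from a warm start [10], or $d^{o(1)}$ queries at constant accuracy when $\kappa\le2$ [14].

## 2 Strategy of the Proof

Fix an initial state and a time interval without refreshment. If the coordinates flip with bounded predictable rates $\lambda_i(t)$, the path has density
$$
p(\omega)=\prod_{\text{flips }(t,i)}\lambda_i(t)\;\exp\Big(-\int\sum_i\lambda_i(t)\,\mathrm dt\Big)\tag{1}
$$
with respect to Lebesgue measure on the flip times and counting measure on their labels. The upper bounds come from rejection sampling based on (1). The lower bounds come from changing $U$ in places that the simulator has not inspected. The lemmas are proved in the appendices.

### 2.1 Upper bounds

In this subsection $L=1$. Lu and Wang [1] bound the probability that a partial derivative is large. We need to control how many partial derivatives are small.

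**Lemma 2.1.** *For $0<r\le1$, we have $\log\mathbb E_{\bar\mu}\,e^{r\Sigma_r}\le C\kappa dr\log(2/r)$.*

Let $P_{x,v}$ be the law on $[0,\tau]$ of the zigzag process without refreshment, started at $(x,v)$.

**Lemma 2.2.** *Each window of Algorithm 1 is well defined, returns a path with law $P_{x,v}$, and uses at most $C$ queries in expectation.*

*Proof of Theorem 1.* Since $\Sigma_r\le\sqrt d\,|v|/r$, the lengths of untruncated windows are bounded below between refreshments. So the algorithm terminates. Lemma 2.2 and the Markov property show that it is exact, and that its expected cost is at most $C$ times the expected number of windows.

The expected number of truncated windows is at most $1+T$. Within a window, $|\nabla U(X_t)-g|\le r$ and each $|V_t^i|$ is constant, so $\Sigma_r(x,v)\le2\Sigma_r(X_t,V_t)$. An untruncated window satisfies $\tau\,(|v|/r+r^2\Sigma_r(x,v))\ge1$. The expected number of untruncated windows is therefore at most
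$$
\int_0^T\mathbb E\Big[\frac{|V_t|}{r}+2r^2\Sigma_r(X_t,V_t)\Big]\mathrm dt.\tag{2}
$$
Flips preserve the speed, so $\mathbb E|V_t|\le2\sqrt d$. Hence (2) is at most $CT(\sqrt d/r+rd)$, and $r=d^{-1/4}$ gives (i).

For (ii), take $r=(\kappa\sqrt d\log d)^{-1/3}$. We may assume $r\ge d^{-1/4}$, since otherwise (i) is already stronger than the claim. The entropy inequality and Lemma 2.1 give
$$
\mathbb E\,r\Sigma_r(X_t,V_t)\le\mathrm{KL}(\mu_0\Vert\mu)+\log\mathbb E_{\bar\mu}e^{r\Sigma_r}\le d^{5/6}+C\kappa dr\log d.
$$
Thus (2) is at most $CT(\sqrt d/r+rd^{5/6}+\kappa dr^2\log d)\le CTd^{2/3}(\kappa\log d)^{1/3}$. ∎

For approximate simulation, the windows can be much longer than $r/|v|$.

**Lemma 2.3.** *Let $r=(\kappa d)^{-1/3}$, let $K\ge C\log(\kappa d)$ with $C$ large, and let $\tau\le r(2K)^{-3/2}$. Algorithm 2 of Appendix C uses at most $C$ expected queries from any state $(x,v)$, and its output law $\hat P_{x,v}$ satisfies*
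$$
\int\mathrm{TV}(\hat P_{x,v},P_{x,v})\,\mathrm d\bar\mu(x,v)\le Ce^{-K/16}.
$$

*Proof of Theorem 3.* Cut $[0,T]$ at the refreshment times and at the multiples of $r(2K)^{-3/2}$. Run Algorithm 2 on each window. The expected number of windows is at most $CT(\kappa d)^{1/3}K^{3/2}$.

Condition on the refreshment times. Couple the output with the true process maximally, window by window, for as long as they agree. At the start of each window, the law of the true state has $\chi^2$ divergence at most $M-1$ from $\bar\mu$. By Cauchy–Schwarz and Lemma 2.3, the first disagreement occurs in a given window with probability at most $C\sqrt M e^{-K/32}$. Summing over the windows and taking $K=C\log(\kappa dMT/\varepsilon)$ finishes the proof. ∎

### 2.2 Lower bounds

Now $m=\frac14$ and $L=4$. We look only at the part of the path on $[0,T_0]$, where $T_0\le\frac14$ is a small universal constant. Let $\mathcal E$ be the event that there is no refreshment on this interval, that $\frac12\sqrt d\le|V_0|\le2\sqrt d$, and that $V_t\cdot V_0\ge\frac12|V_0|^2$ throughout. On $\mathcal E$, with $w=V_0/|V_0|$,
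$$
w\cdot(X_t-X_s)\ge\tfrac14\sqrt d\,(t-s),\qquad 0\le s\le t\le T_0.\tag{3}
$$

For the stationary process and large $d$, we can choose $T_0$ so that $\mathbb P(\mathcal E)\ge0.9$ for every $U$. Indeed, without refreshment, $\sup_t(|V_0|^2-V_t\cdot V_0)$ is at most the sum of $2(V_0^i)^2$ over all flips. Since $\mathbb E_\mu(\partial_iU)^2=\mathbb E_\mu\partial_i^2U\le4$, this sum has mean at most $CT_0d$. The claim follows from Markov's inequality.

Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $U$ be a quadratic form with $\frac38\mathrm{Id}\le\nabla^2U\le3\,\mathrm{Id}$. Given $R>0$, set
$$
U_{z,u}(x)=U(x)-u\cdot(x-z)\,\zeta(|x-z|/R).
$$
The Hessian of the perturbation has norm at most $C|u|/R$. So there is a universal $\epsilon_0\in(0,1)$ such that $U_{z,u}$ satisfies Assumption 1 whenever $|u|\le\epsilon_0R$.

Write $p_U$ for the density (1) of the zigzag process on $[0,T_0]$. We call a time $t$ *sensitive* for a path $\omega$ if the path has no refreshment, $|X_t|>3R$, and
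$$
p_{U_{X_t,u}}(\omega)<\tfrac12p_U(\omega)\quad\text{for some }|u|\le\epsilon_0R.
$$

**Lemma 2.4.** *Run an exact simulator on $U$ from any initial law. If $\mathcal B$ is a measurable set of paths for which a given time $t$ is sensitive, then*
$$
\mathbb P\big(\omega\in\mathcal B\text{ and some query lies within distance }3R\text{ of }X_t\big)\ge\tfrac12\mathbb P(\omega\in\mathcal B).
$$

*Proof of Theorem 2(i).* Let $n=\lfloor d/2\rfloor$ and
$$
U(x,y)=\frac12\sum_{i=1}^n\big[(x_i-y_i)^2+y_i^2\big].
$$
The Hessian has eigenvalues $(3\pm\sqrt5)/2$. If $d$ is odd, add a standard Gaussian coordinate started at rest. Put $r=d^{-1/4}$, $\tau=d^{-3/4}$ and $R=2r/\epsilon_0$. Start at $y_i=-2$ and $x_i=-2+r$, with all these velocities equal to $1$.

Condition on having no refreshment before $T_0$. Then $\partial_{y_i}U=2y_i-x_i\le-2+3t<0$, so no $y_i$ flips. Until $x_i$ first flips, we have $\partial_{x_i}U=r$. The first flip times of the $x_i$ are therefore independent exponentials of rate $r$, observed up to $T_0$.

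Since $r\tau=1/d$, any interval $[t,t+\tau]\subset[0,T_0]$ contains such a first flip with probability at least $c$. This flip occurs within distance $\tau\sqrt d\le R$ of $X_t$. Take $u$ of length $2r$ in the positive $x_i$ direction. Under $U_{X_t,u}$ the flip has rate zero, so $t$ is sensitive.

The motion of $y$ gives $|X_t-X_s|\ge\sqrt n\,|t-s|$. We can thus choose $c/\tau$ deterministic times whose balls of radius $3R$ are disjoint. Applying Lemma 2.4 to each of them and summing proves (i). ∎

*Proof of Theorem 2(ii).* Let $\tau=K(d^2\log d)^{-1/3}$ for a large constant $K$, and let $R=2\tau\sqrt d$. Consider the multiples $t$ of $25\tau$ in $[16\tau,T_0-16\tau]$. On $\mathcal E$, the balls of radius $3R$ around the points $X_t$ are disjoint by (3). By Lemma 2.4, it suffices to show, uniformly in $t$, that
$$
\mathbb P(\mathcal E\text{ holds and }t\text{ is not sensitive})=o(1).
$$

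Condition on having no refreshment before $T_0$. The coordinates are then independent and stationary. Let $a=d^{-1/10}$. Let $F$ be the set of $i$ with $|V_0^i|\le2$ that flip during $[t,t+\tau]$ at a position $y_i$ with $a\le|y_i|\le1$. Since $\tau\ll a$, such a coordinate keeps the sign of $y_i$ on $[t-16\tau,t+16\tau]$, and hence flips only once in that interval. Put $Y=\sum_{i\in F}y_i^{-2}$. With $x,v$ independent standard normals,
$$
\mathbb EY=d\tau\,\mathbb E\big[(vx)_+x^{-2};\ |v|\le2,\ a\le|x|\le1\big]\ge c\,d\tau\log d,\qquad \operatorname{Var}Y\le a^{-2}\,\mathbb EY.
$$
As $d\tau\gg a^{-2}$, Chebyshev's inequality gives $R^2Y\ge cK^3$ with probability $1-o(1)$.

Take $z=X_t$. Set $u_i=\epsilon_0R/(y_i\sqrt Y)$ for $i\in F$ and $u_i=0$ otherwise, so that $|u|=\epsilon_0R$. On $\mathcal E$, the path meets the support of the perturbation only at times within $16\tau$ of $t$. The ratio $p_{U_{z,u}}/p_U$ has three contributions.

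First, the flips defining $F$ occur within distance $R$ of $z$. They contribute
$$
\prod_{i\in F}(1-u_i/y_i)_+\le e^{-\epsilon_0R\sqrt Y}\le\tfrac14
$$
if $K$ is large.

Second, for $j\notin F$ we have $|\partial_jU_{z,u}(x)-x_j|\le C|x_j-z_j|$. Each other flip within time $16\tau$ of $t$ thus contributes at most $1+C\tau|V^j|/|X^j|$. Because the flip rate is $(V^jX^j)_+$, the sum of $\tau|V^j|/|X^j|$ over all flips in this interval has mean at most $32\tau^2d=o(1)$.

Third, the integral in (1) changes by at most $32\tau|V_0|\cdot CR\le C\tau^2d=o(1)$.

Finally, $|X_t|>3R$ with probability $1-o(1)$. Hence $t$ is sensitive on $\mathcal E$, outside an event of probability $o(1)$. ∎

For Theorem 4, the perturbation must be fixed before the path is drawn, so we use a random one. Let $G$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|y-y'|^2/2}$. Set
$$
\tau=d^{-1/3},\qquad \sigma=\tau\log d,\qquad R=\sigma\sqrt d\log d,\qquad \eta(y)=\zeta(|y|/d)-\zeta(|y|),
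$$
$$
U(x)=\tfrac12|x|^2+\Phi(x),\qquad \Phi(x)=\sigma R\,(\eta G)(x/R).
$$
Call $G$ *admissible* if $\sup\Vert\nabla^2\Phi\Vert\le\frac12$.

Let $t_k=k\tau$ and $N=\lfloor T_0/\tau\rfloor$. For a path and $0\le k<N$, define $\xi_k\in\mathbb R^d$ by
$$
\xi_k^i=\mathbf 1\{X^i_{t_k},V^i_{t_k}\in[1,2]\}\Big(\#\{\text{flips of }i\text{ in }(t_k,t_{k+1}]\}-\int_{t_k}^{t_{k+1}}(V_t^iX_t^i)_+\,\mathrm dt\Big).
$$
This vector records the excess of flips relative to the Gaussian target. We test whether it is aligned with the perturbation:
$$
Z_k=\sigma\,\xi_k\cdot\nabla G(X_{t_k}/R),\qquad \Theta=\mathbf 1\{G\text{ admissible}\}\,\mathbf 1_{\mathcal E}\,\frac{\#\{k<N:Z_k>0\}}{N}.
$$

**Lemma 2.5.** *The field $G$ is admissible with probability $1-o(1)$, and $\mathbb E\,\mathrm{TV}(\mu,\nu)=o(1)$. If, given $G$, the path is the stationary zigzag process for $U$, then $\mathbb E\Theta\ge0.9-o(1)$.*

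**Lemma 2.6.** *Suppose that an algorithm has input and internal randomness independent of $G$, and makes at most $n\le d$ queries to $(G,\nabla G)$. Then its output path satisfies $\mathbb E\Theta\le\frac12+18n\log^4d/N+o(1)$.*

*Proof of Theorem 4.* Let $n=\lfloor N/(360\log^4d)\rfloor$. Suppose that the simulator makes at most $n/20$ expected queries for every $U$. Since $0\le\Theta\le1$, Lemma 2.5 and the accuracy assumption show that its output satisfies $\mathbb E\Theta\ge0.65-o(1)$.

Stop the simulator after $n$ queries, returning a straight line if it has not finished. By Markov's inequality, this changes $\mathbb E\Theta$ by at most $0.05$. Next replace $X_0\sim\mu$ by $X_0\sim\nu$, independent of $G$. This changes $\mathbb E\Theta$ by $o(1)$. Hence the modified algorithm has $\mathbb E\Theta\ge0.6-o(1)$.

Each query to $(U,\nabla U)$ can be answered by one query to $(G,\nabla G)$. Lemma 2.6 therefore gives $\mathbb E\Theta\le0.55+o(1)$, a contradiction. ∎

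## 3 Discussion

The zigzag process can be simulated exactly with far fewer gradients than bounces, but exactness has a polynomial price. For fixed $\kappa$ and unit time, a path error of $d^{-100}$ from equilibrium costs $\widetilde O(d^{1/3})$ gradients, while error zero costs order $d^{2/3}\log^{1/3}d$. The latter cost is already paid on the standard Gaussian, because an exact simulator must guard against perturbations that a typical path never meets.

Our lower bounds are for a fixed horizon and a fixed condition number. In particular, we have not shown that the factor $\kappa^{1/3}$ is necessary, and we suspect that it is not. When $L=1$ we have $|\nabla\partial_iU|^2\le\partial_i^2U$, so integration by parts gives
$$
\mathbb E_\mu\frac{|\nabla\partial_iU|^2}{|\partial_iU|+r}\le\mathbb E_\mu\Big[|\partial_iU|\log\Big(1+\frac{|\partial_iU|}{r}\Big)\Big]\le C\log\frac2r .
$$
Thus a partial derivative that is often small must vary slowly there. Our algorithms do not use this fact.

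**Conjecture 1.** *The factor $\kappa^{1/3}$ in Theorems 1(ii) and 3 can be replaced by a power of $\log(\kappa d)$.*

The optimal cost of exact simulation with a partial derivative oracle is a separate question. We do not know whether the bound $d^{5/4}$ of [3] can be improved in that model.

## Appendix A. Proof of Lemma 2.1

Fix $I\subset\{1,\dots,d\}$ and condition on the coordinates outside $I$. The conditional potential $W$ is $1$-smooth, so $W(y)\le\min W+\frac12|y-y_*|^2$, where $y_*$ is its minimizer. The conditional density is therefore at most $(2\pi)^{-|I|/2}\le1$. The map $\nabla W$ is injective and has Jacobian determinant at least $\kappa^{-|I|}$. Hence $(\partial_iU)_{i\in I}$ has density at most $\kappa^{|I|}$ under $\mu$.

Let $\psi(u)=\frac{r}{|u|+r}\mathbf 1\{|u|\le1\}$. Then $\frac r{|u|+r}\le r+\psi(u)$ and $\int\psi=2r\log(1+1/r)$. By convexity, $\mathbb E_\nu e^{s|v_1|}\le1+2s$ for $s\in[0,1]$. We integrate over $v$, expand the product, and apply the density bound to each term:
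$$
\mathbb E_{\bar\mu}e^{r\Sigma_r}\le\mathbb E_\mu\prod_{i=1}^d\big(1+2r+2\psi(\partial_iU)\big)\le\big(1+2r+4\kappa r\log(1+1/r)\big)^d.
$$
Taking logarithms proves the lemma. ∎

## Appendix B. Proof of Lemma 2.2

Along any path in the window, $|\nabla U(X_t)-g|\le\tau|v|\le r$. The thinning envelope for $B$ is therefore valid. For $i\notin B$, the sign of $\partial_iU$ does not change. So under $P=P_{x,v}$, each $i\in A$ flips at most once, with rate $\ell_i(t)\in[a_i/2,3a_i/2]$, and the coordinates outside $A\cup B$ do not flip.

Let $Q$ be the proposal law. In the ratio of the densities (1), the factors belonging to $B$ cancel. Since $\ell_i(0)=a_i$, telescoping gives
$$
\frac{\mathrm dP}{\mathrm dQ}=\prod_{i\in F}\frac{\ell_i(T_i)}{b_i}\;e^{-\int_0^\tau f}=\exp\Big(\sum_kD_k-Y-\int_0^\tau f\Big).\tag{4}
$$

We check that the three tests are well defined. For test (a), we have $\sum_k\beta_k\le2\sqrt Y\le1+Y$. For test (b), Cauchy–Schwarz gives
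$$
|D_k|\le\sum_{i\in F}\frac{2}{|g_i|}\big|\partial_iU(X_{t_k})-\partial_iU(X_{t_{k-1}})\big|\le\frac{2\sqrt Y}{r}|v|(t_k-t_{k-1})\le\beta_k.
$$
The $k$th requirement thus holds automatically when $E_k\ge2\beta_k$, and it has probability $e^{D_k-\beta_k}$. For test (c), note that $r^2/g_i^2\le\frac14$ and $1/|g_i|\le\frac32(|g_i|+r)^{-1}$ on $A$. Therefore
$$
\tau\sum_{i\in A}(b_i-a_i)\le\tau\sum_{i\in A}b_i\frac{r^2}{g_i^2}\le\tfrac32e^{1/4}\tau r^2\Sigma_r\le2.\tag{5}
$$
It follows that $\tau|f|\le\tau|v|r+2\le3$. Test (c) is passed with probability $\exp(-3-\int_0^\tau f)$.

By (4), the product of the three passing probabilities is exactly $e^{-4}\,\mathrm dP/\mathrm dQ$. Hence the accepted path has law $P$, and the expected number of trials is $e^4$.

It remains to count the expected queries in one trial. Step 2 uses $3r\tau\sum_{i\in B}|v_i|\le9\tau r^2\Sigma_r\le9$. Test (b) uses at most $4\mathbb E_Q\sum_k\beta_k\le4(1+\mathbb E_QY)\le12$, since $\mathbb E_QY\le2$ by (5). Test (c) uses $6$. Wald's identity completes the proof. ∎

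## Appendix C. Proof of Lemma 2.3

Put $\delta=r/K$, $n=\lceil e^{K/2}\rceil$, $h=\tau/n$ and $s_k=kh$. The hypotheses give $\sqrt{2K}\,\tau\le\delta/2$ and $d\le e^{K/8}$. Call $(x,v)$ *good* if $\tau r^2\Sigma_r(x,v)\le1$ and $|v|\le e^{K/8}$. Since $r\kappa d\ge1$, Lemma 2.1 and Markov's inequality give
$$
\bar\mu(\text{not good})\le e^{-r\kappa d\,[(2K)^{3/2}-C\log(2/r)]}+de^{-K/4}\le2e^{-K/8}.\tag{6}
$$
We write $[\,\cdot\,]_b$ for truncation to $[-b,b]$.

**Algorithm 2.** If $(x,v)$ is not good, return a straight line. Otherwise define $g,A,B,a_i$ as in Algorithm 1, and set
$$
\tilde g_i(y)=g_i+[\partial_iU(y)-g_i]_\delta,\qquad \ell_i(t)=v_i\tilde g_i(X_t).
$$
Repeat the following two steps until a path is accepted.

1. Let each $i\in A$ flip only at an independent time $T_i\sim\mathrm{Exp}(a_i)$. Let each $i\in B$ flip at rate $(V_t^i\tilde g_i(X_t))_+$, by thinning a clock of rate $3r|v_i|$. The other coordinates do not flip. Call the resulting law $Q$.
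2. Draw a $\mathrm{Poisson}(4)$ number of independent uniform indices $k_j\in\{1,\dots,n\}$. Accept with probability $\prod_j\frac14\big(2+[nD_{k_j}]_2\big)$, where
$$
D_k=\sum_{i\in A:\,T_i>s_k}\Big(\mathbf 1\{T_i\le\tau\}\log\frac{\ell_i(s_k)}{\ell_i(s_{k-1})}-(T_i\wedge\tau-s_k)\big(\ell_i(s_k)-\ell_i(s_{k-1})\big)\Big).
$$

Each $D_k$ needs two queries, so a trial uses at most $9+8$ queries in expectation. Given the path, the acceptance probability is $e^{\bar D-2}\ge e^{-4}$, where $\bar D=\frac1n\sum_k[nD_k]_2$. This proves the cost bound and shows that $\hat P\propto e^{\bar D}Q$. We now fix a good state and estimate the error.

*Step 1: an intermediate process.* Let $\tilde P$ be the zigzag law with $\tilde g$ in place of $\nabla U$. Let $P_h$ be the same law, except that each unflipped $i\in A$ has rate $\ell_i(s_k)$ on $(s_k,s_{k+1}]$. Telescoping in (1) gives
$$
\mathrm dP_h/\mathrm dQ=\exp\Big(\sum_kD_k\Big).
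$$
Define
$$
\mathcal R_k=\big\{|\nabla U(X_{s_k})-\nabla U(X_{s_{k-1}})|_\infty\le\sqrt{2K}\,h\big\},\qquad\mathcal R=\bigcap_{k=1}^n\mathcal R_k.
$$
On $\mathcal R$ we have $|\nabla U(X_t)-g|_\infty\le\sqrt{2K}\tau+h|v|\le\delta$, so the densities of $P$ and $\tilde P$ agree there. The rates of $\tilde P$ and $P_h$ differ by at most $h|v|^2$ in $\ell^1$. Consequently,
$$
\mathrm{TV}(P,P_h)\le q:=P(\mathcal R^c)+\tau h|v|^2,\qquad P_h(\mathcal R^c)\le2q.\tag{7}
$$

*Step 2: comparison of $P_h$ and $Q$.* For $i\in A$ we have $|\ell_i-a_i|\le|v_i|\delta\le a_i/2$. Moreover,
$$
S:=\tau\delta^2\sum_{i\in A}\frac{|v_i|}{|g_i|}\le\frac{3}{2K^2}.
$$
By (1), the squared likelihood ratio of rates $\lambda'$ against $\lambda$ equals the likelihood ratio of $\lambda'^2/\lambda$ against $\lambda$, multiplied by $\exp\int\sum_i(\lambda_i'-\lambda_i)^2/\lambda_i$. We apply this to the coordinates in $A$, in both directions. Both $\mathbb E_Q(\mathrm dP_h/\mathrm dQ)^2$ and $\mathbb E_{P_h}(\mathrm dQ/\mathrm dP_h)^2$ are then at most $e^{2S}\le4$. So for every event $\mathcal B$,
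$$
Q(\mathcal B)\le2P_h(\mathcal B)^{1/2},\qquad P_h(\mathcal B)\le2Q(\mathcal B)^{1/2}.\tag{8}
$$

*Step 3: truncation of $nD_k$ is rare.* Under $Q$, condition on a path up to time $s_k$ that satisfies $\mathcal R_k$. For each unflipped $i\in A$, put $\theta_i=T_i\wedge\tau-s_k$ and
$$
\alpha_i=n\log\frac{\ell_i(s_k)}{\ell_i(s_{k-1})}=\frac{n(\ell_i(s_k)-\ell_i(s_{k-1}))}{\ell_i^*},
$$
where $\ell_i^*$ lies between the two rates. Then $|\alpha_i|\le\delta/|g_i|\le1/K$, and
$$
nD_k=\sum_i\alpha_i\big(\mathbf 1\{T_i\le\tau\}-a_i\theta_i\big)+\sum_i\alpha_i(a_i-\ell_i^*)\theta_i.
$$
The second sum is at most $S\le1$ in absolute value. Call the first sum $W$. The residual clocks are independent exponentials, and for every real $s$,
$$
\mathbb E\exp\big(s\mathbf 1\{T_i\le\tau\}-(e^s-1)a_i\theta_i\big)=1.
$$
Since $e^s-1-s\le s^2$ for $|s|\le1$, we obtain $\mathbb Ee^{\pm KW}\le e^{K^2S}\le e^{3/2}$. Thus $|W|>1$ has probability at most $9e^{-K}$. By (7) and (8), the event $\mathcal G=\{\max_k|nD_k|\le2\}$ satisfies
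$$
Q(\mathcal G^c)\le2\sqrt{2q}+9ne^{-K}.
$$

*Step 4: conclusion.* The measure $e^{\bar D}Q$ equals $P_h$ on $\mathcal G$, and its total mass is at most $1+e^2Q(\mathcal G^c)$. Hence $\mathrm{TV}(\hat P,P_h)\le P_h(\mathcal G^c)+e^2Q(\mathcal G^c)$. Using (7) and (8) again, we get
$$
\mathrm{TV}(\hat P,P)\le C(q+ne^{-K})^{1/4}.\tag{9}
$$

Now let $(x,v)\sim\bar\mu$. The quotient $h^{-1}(\partial_iU(X_{s_k})-\partial_iU(X_{s_{k-1}}))$ is a time average of $(\nabla^2U(X_t)V_t)_i$. For the stationary process, this last variable is, given $X_t$, a centered Gaussian of variance at most $1$. By Jensen's inequality, the quotient has moment generating function at most $e^{s^2/2}$. Therefore $\int P_{x,v}(\mathcal R^c)\,\mathrm d\bar\mu\le2nde^{-K}$.

The integral of $q+ne^{-K}$ over the good states is thus at most $Ce^{-K/4}$. The lemma follows from (6), (9) and Jensen's inequality. ∎

## Appendix D. Proof of Lemma 2.4

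For a fixed path, $p_{U_{z,u}}(\omega)$ is continuous in $(z,u)$. Let $(z_j,u_j)$ be a dense sequence in $\mathbb R^d\times\{|u|\le\epsilon_0R\}$, and write $U_j=U_{z_j,u_j}$. We can partition $\mathcal B$ into measurable sets $\mathcal B_j$ on which $|z_j-X_t|<R$ and $p_{U_j}<\frac12p_U$. If $\mathcal B_j$ is nonempty, then $|z_j|>2R$, so $U_j=U$ near the origin.

Run the simulator on $U$ and on $U_j$ with the same initial state and the same internal randomness. If the first run makes no query in the closed ball $\bar B(z_j,2R)$, the two runs coincide. Exactness for both potentials gives
$$
\mathbb P_U\big(\omega\in\mathcal B_j,\ \text{no query in }\bar B(z_j,2R)\big)\le\mathbb P_{U_j}(\mathcal B_j)\le\tfrac12\mathbb P_U(\mathcal B_j).
$$
On $\mathcal B_j$, this ball lies within distance $3R$ of $X_t$. Summing over $j$ proves the lemma. ∎

## Appendix E. Proof of Lemma 2.5

Derivatives of $G$ of order at most three along unit vectors have bounded variance. So the Gaussian processes $G(y)$, $u\cdot\nabla G(y)$ and $u^\top\nabla^2G(y)u$, indexed by $|y|\le2d$ and $|u|\le1$, have bounded variance. Their $L^2$ increments are at most $C$ times the Euclidean distance between the indices. Their covering numbers at scale $\epsilon\le C$ are therefore at most $(Cd/\epsilon)^{2d}$.

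By Dudley's entropy integral bound [15], each of these processes has expected absolute supremum at most $C\sqrt{d\log d}$. The first two derivatives of $\eta$ are bounded, so
$$
\mathbb E\sup\Vert\nabla^2\Phi\Vert\le C\frac\sigma R\sqrt{d\log d}=\frac{C}{\sqrt{\log d}}.
$$
Hence $G$ is admissible with probability $1-o(1)$. Each $\Phi(x)$ is a centered Gaussian with standard deviation at most $\sigma R=d^{-1/6}\log^3d$. It follows that $\mathbb E\,\mathrm{TV}(\mu,\nu)\le\mathbb E\int|e^{-\Phi}-1|\,\mathrm d\nu=o(1)$.

For the last claim, condition on having no refreshment before $T_0$. By stationarity and the bound $\mathbb P(\mathcal E)\ge0.9$, it suffices to prove that $\mathbb P(Z_0\le0)=o(1)$.

Let $b=\sigma\nabla G(X_0/R)$ and $I=\{i:X_0^i,V_0^i\in[1,2]\}$. Up to an error $o(1)$ in total variation, $(X_0,V_0)\sim\nu\otimes\nu$ is independent of $G$. In that case $b\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $(X_0,V_0)$. So with probability $1-o(1)$, the field is admissible and
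$$
b=\nabla\Phi(X_0),\qquad|X_0|,|V_0|\le2\sqrt d,\qquad|b|_\infty\le2\sigma\sqrt{\log d},\qquad c\sigma^2d\le\sum_{i\in I}b_i^2\le2\sigma^2d.
$$
Fix such a field and initial state. The total flip rate on $[0,\tau]$ is at most $|V_t||\nabla U(X_t)|\le Cd$. The number $J$ of flips therefore has mean at most $Cd\tau$. Note also that $\sigma^2d\tau=\log^2d$.

Compensating the flip counts gives
$$
Z_0=\mathcal M+\int_0^\tau\sum_{i\in I}b_i\gamma_i(t)\,\mathrm dt,\qquad \gamma_i(t)=(V^i_t\partial_iU(X_t))_+-(V_t^iX_t^i)_+,
$$
where the martingale term satisfies $\mathbb E\mathcal M^2\le|b|_\infty^2\mathbb EJ\le C\log^3d$. For $i\in I$ we have $\gamma_i(0)=V_0^ib_i$, so $\tau\sum_{i\in I}b_i\gamma_i(0)\ge c\log^2d$.

Let $\Delta_i=|\partial_i\Phi(X_t)-b_i|$, so that $|\Delta|\le\tau\sqrt d$. If $i\in I$ has not flipped by time $t$, then $|\gamma_i(t)-\gamma_i(0)|\le2\Delta_i+4|X_t^i-X_0^i|$. If it has flipped, the same difference is at most $2\Delta_i+4|b_i|$. Consequently,
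$$
\mathbb E\int_0^\tau\Big|\sum_{i\in I}b_i(\gamma_i(t)-\gamma_i(0))\Big|\mathrm dt\le C\sigma d\tau^2+4\tau|b|_\infty^2\mathbb EJ\le C\log d.
$$
Both error terms are $o(\log^2d)$ in probability. Hence $Z_0>0$ with probability $1-o(1)$. ∎

## Appendix F. Proof of Lemma 2.6

Let $\mathcal H$ be the reproducing kernel Hilbert space of $G$. Each value or derivative of $G$ is a Gaussian variable represented by an element of $\mathcal H$. Let $\Pi$ be the orthogonal projection onto the span of the representers of all answers received by the algorithm. This span has dimension at most $n(d+1)$.

Apply Gram–Schmidt to these representers in the order of the queries. Each new direction reveals a standard normal variable independent of the past. Let $\Xi^2$ be the sum of the squares of these variables, so that $\mathbb E\Xi\le2d$. Condition on the transcript, including the input and the internal randomness. The variable represented by $h\in\mathcal H$ is then Gaussian, with
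$$
|\text{mean}|\le\Vert\Pi h\Vert\,\Xi,\qquad\text{variance}=\Vert h\Vert^2-\Vert\Pi h\Vert^2.\tag{10}
$$
The output path is determined by the transcript.

Let $D=\log^2d$. Call $k$ *clear* if, for every $q\ge1$, the $q$th nearest query point is at distance at least $qD$ from $X_{t_k}/R$.

*Step 1: most indices are clear on $\mathcal E$.* By (3), the numbers $w\cdot X_{t_k}/R$ increase by at least $1/(4\log^2d)$ at each step. If $k$ is not clear, then for some $q$ the interval of radius $qD$ around this number contains the projections of at least $q$ queries.

From these intervals choose a subfamily with the same union in which no point is covered more than twice. The corresponding values of $q$ sum to at most $2n$. An interval of radius $qD$ contains at most $9q\log^4d$ of the numbers $w\cdot X_{t_k}/R$. Hence at most $18n\log^4d$ indices are not clear.

*Step 2: at a clear index the gradient is almost unknown.* Let $k$ be clear. If $\xi_k=0$, then $Z_k=0$, so assume $\xi_k\ne0$ and put $u=\xi_k/|\xi_k|$. By translation invariance of the kernel, we may take $X_{t_k}/R=0$. Order the query points so that $|y_q|\ge qD$.

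Expanding $e^{y\cdot y'}$ in monomials shows that, for a real polynomial $F=\sum_\alpha c_\alpha y^\alpha$,
$$
\big\Vert e^{-|y|^2/2}F\big\Vert_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2=\mathbb E|F(W)|^2,
$$
where $W$ is a standard complex Gaussian vector in $\mathbb C^d$. The representer $h$ of $u\cdot\nabla G(0)$ corresponds to the polynomial $u\cdot y$ and has norm $1$. With $p=\lceil\log d\rceil$, take
$$
F(y)=(u\cdot y)\prod_q\Big(1-\Big(\frac{y\cdot y_q}{|y_q|^2}\Big)^p\Big)^2.
$$
Both $F$ and $\nabla F$ vanish at every query point. So $e^{-|y|^2/2}F$ lies in the kernel of $\Pi$, and $\Vert\Pi h\Vert\le\Vert F(W)-u\cdot W\Vert_{L^2}$.

Put $\rho_q=|W\cdot y_q|/(qD|y_q|)$. Using $1+\rho^p\le e^{p\rho}$, we get
$$
|F(W)-u\cdot W|\le|u\cdot W|\Big(\prod_q(1+\rho_q^p)^2-1\Big)\le2|u\cdot W|\Big(\sum_q\rho_q^p\Big)\exp\Big(2p\sum_q\rho_q\Big).
$$
Each $qD\rho_q$ is the modulus of a standard complex Gaussian, and $\sum_{q\le n}2p/(qD)\le3$ for large $d$. By Jensen's inequality, the exponential has bounded $L^6$ norm. Moreover,
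$$
\Big\Vert\sum_q\rho_q^p\Big\Vert_{L^6}\le\sum_q\Big(\frac{C\sqrt p}{qD}\Big)^p\le d^{-3}
$$
for large $d$. Hölder's inequality now gives $\Vert\Pi h\Vert\le d^{-2}$.

By (10), the conditional probability that $Z_k>0$ is at most $\frac12+d^{-2}\Xi$ for every clear $k$. Averaging over $k$ and using Step 1, we conclude that
$$
\mathbb E\Theta\le\frac12+\frac2d+\frac{18n\log^4d}{N}.\qquad∎
$$
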